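# A short proof and a correction of the bias bound for matching in bipartite time series

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite time series studies, the effect of an exposure can be estimated by matching exposed to unexposed time periods under balance constraints. Song and Papadogeorgou bound the bias of such estimators when the outcome is a smooth additive function of time and covariates. We derive their bound by applying Taylor's theorem once, to a single function on $[0,1]$. The argument covers their three algorithms and both estimands together. It also exposes a term missing from the original proof: with its printed constants and constraints, the theorem is false at every smoothness order $K\ge2$. We prove the bound, with exactly the printed constants, under either of two repairs. One clips the auxiliary variables instead of setting them to zero, and adds no constraints. The other keeps these variables and also balances the covariate distribution functions on a grid.

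## 1 Introduction

Under bipartite interference, treatments are applied to one set of units and outcomes are recorded on another (Zigler and Papadogeorgou, 2021). Song and Papadogeorgou (2024), henceforth SP, follow one outcome unit over time and estimate immediate and carryover effects by matching its time periods. Their main guarantee, Theorem 2, bounds the bias under a smooth additive outcome model. Its constants and proof appear in their Supplement D.2.

The closest earlier work is Zubizarreta (2015), who balanced powers of covariates centered at interval midpoints and controlled the remaining bias by Taylor expansion. SP follow this route, with a separate expansion and remainder for each variable, interval and matched period. Kallus (2020) and Ben-Michael et al. (2021) present the general principle that the conditional bias equals the imbalance in the outcome regression. Wang and Zubizarreta (2019, 2020) analyze balance on general basis functions. To obtain explicit bounds in that framework, one constructs an approximant in the span of the basis, and then bounds its coefficients and its uniform error.

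Our proof needs no approximant and has one remainder. We multiply all auxiliary variables by a common factor $u\in[0,1]$ and view the imbalance as a function of $u$. Its derivatives at zero are combinations of the moments that the algorithm balances. The ingredients are classical. Restriction to a segment is the textbook route to the multivariate Taylor formula. Our clipped variables are, up to centering and scale, those of the incremental formulation of piecewise linear functions (Markowitz and Manne, 1957; Vielma et al., 2010).

We make three contributions. (a) We give one short argument for all algorithms and estimands, which returns SP's constants exactly (Theorem 2). (b) We show that the printed statement cannot be proved as it stands. Its constraints leave one term uncontrolled (Proposition 1), and its condition on the errors must be read as conditioning on the whole series (Section 2.2). (c) We give a valid bound for SP's unmodified algorithms, and a condition, checkable without outcomes, under which it implies the printed one (Corollary 1). Section 4 discusses the scope of these results.

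## 2 Bipartite time series with an additive outcome model

### 2.1 Exposures, potential outcomes and estimands

An outcome unit is observed at times $t=1,\dots,T$. Its exposure $E_t\in\{0,1\}$ is a function of the interventional units' treatments and network connections at time $t$. Its carryover exposure $R_t\in\{0,1\}$ is a function of recent past exposures. The potential outcomes are $Y_t(e,r)$, and we observe $Y_t=Y_t(E_t,R_t)$.

The immediate effect $\tau^{\rm imm}$ is the average of $Y_t(1,R_t)-Y_t(0,R_t)$ over the periods with $E_t=1$. The carryover effect $\tau^{\rm car}$ is the average of $Y_t(E_t,1)-Y_t(E_t,0)$ over those with $R_t=1$.

We treat time as one more covariate. Let $V_{t0}=t$, and let $V_{t1},\dots,V_{tJ}$ be the current and lagged covariate summaries, which form SP's vector $\overline{\boldsymbol X}^{\rm sum.}_{t,S}$. We write $\mathcal D$ for the collection of all $E_t$, $R_t$ and $V_{tj}$. A symbol without the index $t$ denotes the whole series.

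### 2.2 Assumptions on the potential outcomes

**Assumption 1** (Additive model). For all $t,e,r$,
$$
Y_t(e,r)=\theta+\beta_1e+\beta_2r+\sum_{j=0}^Jh_j(V_{tj})+\epsilon_t(e,r),
$$
where the errors are integrable and $\mathrm E(\epsilon_t(e,r)\mid\mathcal D)=0$.

**Assumption 2** (Smoothness). Each $V_{tj}$ lies in an interval $[a_j,b_j]$, with $[a_0,b_0]=[1,T]$. On that interval $h_j$ is $K$ times differentiable, and $|h_j^{(k)}|\le c$ for $k=1,\dots,K$.

SP state the error condition given the exposure and covariate vector of period $t$ only. Their proof, however, conditions on the entire exposure series and holds the matches fixed. Assumption 1 is the condition which that step uses. Under the one-period version even their linear bound fails (Supplement B.2).

## 3 Estimation

### 3.1 The matching algorithms and their balance constraints

SP's 1-1, 1-2 and 1-1/2 algorithms match an exposed period to one, two, and one or two unexposed periods, respectively. For any series $U$, define its imbalance
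$$
\Delta U=\text{the average over matches of }\big(U\text{ at the exposed period}-\text{mean of }U\text{ over its partners}\big).
$$
The estimator is $\widehat\tau^{\rm imm}=\Delta Y$. For all three algorithms, $\Delta$ is linear and
$$
\Delta1=0,\qquad \Delta E=1,\qquad|\Delta U|\le2\max_t|U_t|. \tag{1}
$$
Given tolerances $\delta,\delta'\ge0$, put $\delta_0=\delta$ and $\delta_j=\delta'$ for $j\ge1$. The algorithms impose
$$
|\Delta R|\le\delta',\qquad|\Delta V_j|\le\delta_j\quad(0\le j\le J). \tag{2}
$$
They also use each period at most once, place a caliper on time, and maximize the number of matches. Our upper bounds use none of these three features.

The matches are a function of $\mathcal D$, with ties broken by a fixed rule. The estimator is defined only when a match exists, so all expectations are conditional on this event, which $\mathcal D$ determines.

### 3.2 Bias bounds for the matching estimators

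Write $\mathrm{bias}=\mathrm E(\widehat\tau^{\rm imm}-\tau^{\rm imm}\mid\mathcal D)$. Any nonrandom bound on $|\mathrm{bias}|$ also bounds $|\mathrm E(\widehat\tau^{\rm imm}-\tau^{\rm imm})|$, the quantity that SP study. The upper bounds below are proved in Supplement A. We begin with the linear case, which is SP's Theorem 1.

**Theorem 1.** Suppose that Assumption 1 holds with $h_0(t)=\beta_3t$ and $h_j(v)=\beta_{4j}v$ for $j\ge1$. Under (2),
$$
|\mathrm{bias}|\le\delta|\beta_3|+\delta'(|\beta_2|+\|\boldsymbol\beta_4\|_1).
$$

For the nonlinear case, choose a length $\ell$ for which each $m_j=(b_j-a_j)/\ell$ is a positive integer. The knots $x_{ji}=a_j+i\ell$ divide $[a_j,b_j]$ into cells $[x_{j,i-1},x_{ji})$, $i=1,\dots,m_j$, the last of which also contains $b_j$. Let $\phi_{ji}$ be the midpoint of cell $i$. We consider two choices of auxiliary variables:
$$
\begin{aligned}
\text{zeroed:}\quad Z_{tji}&=(V_{tj}-\phi_{ji})\,I(V_{tj}\text{ lies in cell }i),\\
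\text{clipped:}\quad Z_{tji}&=\max\{-\ell/2,\ \min\{V_{tj}-\phi_{ji},\ \ell/2\}\}.
\end{aligned}
$$
The two agree inside the cell, and SP use the zeroed ones. With either choice, the algorithms are extended by the constraints
$$
|\Delta(Z_{ji}^k)|\le\delta_j\qquad\text{for all }j,i\text{ and }k=1,\dots,K-1. \tag{3}
$$
SP's bound is
$$
B=C_T\delta+(|\beta_2|+C_X)\delta'+C_{TX}\ell^{K-1},
$$
where, in our notation, their constants are
$$
C_T=c\,m_0\sum_{k=1}^{K-1}\frac1{k!},\qquad
C_X=c\sum_{j=1}^Jm_j\sum_{k=1}^{K-1}\frac1{k!},\qquad
C_{TX}=\frac{c}{2^{K-1}K!}\sum_{j=0}^J(b_j-a_j).
$$
Finally, let $\Phi_{tj}$ be the midpoint of the cell containing $V_{tj}$, and set
$$
M=\sum_{j=0}^J\Delta h_j(\Phi_j).
$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that the matches satisfy (2) and (3).

(a) With clipped variables, $|\mathrm{bias}|\le B$.

(b) With zeroed variables, $|\mathrm{bias}-M|\le B$.

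Part (a) has the same smoothness assumptions, tolerances, number of constraints and constants as SP's theorem. Part (b) gives their bound for their own variables whenever every cell indicator has zero imbalance, since then $M=0$. This condition is fine balance in the sense of Rosenbaum et al. (2007).

SP claim the bound for zeroed variables with no such condition. The expansions in their Supplement D.2 start at order one, which omits the terms $h_j(\phi_{ji})I(V_{tj}\text{ lies in cell }i)$. These terms need not cancel, because matched periods can lie in different cells. Their total imbalance is $M$, and it cannot be dropped.

**Proposition 1** (Failure of the printed bound). There is a data distribution satisfying Assumptions 1 and 2 with $c=1$, for every $K$, with the following property. Let $K\ge2$, $\delta=\delta'=0$ and $\ell=2/\nu$ for an odd integer $\nu\ge7$. Then SP's 1-1 algorithm, with zeroed variables and caliper 2, has
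$$
|\mathrm E(\widehat\tau^{\rm imm}-\tau^{\rm imm})|>1\ge7/\nu\ge B.
$$

The proof is in Supplement B.1. Letting $\nu\to\infty$ shows that no other choice of $C_{TX}$ independent of $\ell$ would work.

Exact fine balance is more than is needed. Let $\eta$ be the largest of the imbalances $|\Delta I(V_j\ge x_{ji})|$ over all $j$ and $1\le i<m_j$, or zero if there are none. Put $\eta_0=(\ell/2)^{K-1}/K!$.

**Corollary 1** (The unmodified algorithms). In the setting of Theorem 2(b),
$$
|\mathrm{bias}|\le C_T\delta+(|\beta_2|+C_X)\delta'+c\ell\sum_{j=0}^J\{\eta_0+(m_j-1)\eta\}.
$$
In particular, $|\mathrm{bias}|\le B$ whenever $\eta\le\eta_0$.

Since $\eta\le1$ always, the printed bound is correct for $K=1$. For any $K$, it is correct once $C_{TX}$ is multiplied by $\max(1,1/\eta_0)$. This proves the wording in SP's main text, which asks only for constants proportional to $c$. With that larger constant, however, the last term no longer vanishes as $\ell\to0$.

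All the upper bounds hold for $\widehat\tau^{\rm car}$ with $\beta_1$ in place of $\beta_2$. The carryover algorithms exchange the roles of $E$ and $R$, and Assumption 1 is symmetric under this exchange. If $E$ is balanced with tolerance $\delta$, as displayed in SP's Supplement C.2, the term $|\beta_1|\delta'$ becomes $|\beta_1|\delta$.

## 4 Discussion

The analytic tool here is the same as in Zubizarreta (2015) and SP. The simplification comes from taking imbalances first and expanding afterwards. The type of match then enters only through (1), and the choice of auxiliary variables matters only in identifying one function value.

Both repairs keep the integer programs linear. Clipping changes the coefficients of existing constraints, while requiring $\eta\le\eta_0$ adds one two-sided constraint per interior knot. Either can change the number of matches, and we have not studied by how much. SP's simulations and wildfire analysis are described as using mean balance without auxiliary variables, so the correction does not alter those estimates.

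# Supplementary materials

## A Proofs of the bias bounds

### A.1 The linear model

*Proof of Theorem 1.* Apply $\Delta$ to the observed outcomes in Assumption 1, and use $\Delta1=0$ and $\Delta E=1$. On subtracting $\tau^{\rm imm}$, the term $\beta_1$ cancels. The errors enter linearly, with bounded coefficients determined by $\mathcal D$, so their contribution has conditional mean zero. Hence, for arbitrary $h_j$,
$$
\mathrm{bias}=\beta_2\Delta R+\sum_{j=0}^J\Delta h_j(V_j). \tag{S.1}
$$
For linear $h_j$, bound each term by (2). ∎

### A.2 The nonlinear model

*Proof of Theorem 2.* For $0\le u\le1$, define
$$
F(u)=\sum_{j,i}\Delta h_j(\phi_{ji}+uZ_{ji}),\qquad\text{so that}\qquad
F^{(k)}(u)=\sum_{j,i}\Delta\big[Z_{ji}^k\,h_j^{(k)}(\phi_{ji}+uZ_{ji})\big].
$$
The arguments stay in $[a_j,b_j]$ because $|Z_{tji}|\le\ell/2$. By (1) and (3),
$$
F(0)=0,\qquad|F^{(k)}(0)|\le c\sum_jm_j\delta_j\quad(1\le k<K),\qquad|F^{(K)}(u)|\le2c(\ell/2)^K\sum_jm_j.
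$$
Taylor's theorem with Lagrange remainder gives, for some $\xi\in(0,1)$,
$$
|F(1)|\le\sum_{k=1}^{K-1}\frac{|F^{(k)}(0)|}{k!}+\frac{|F^{(K)}(\xi)|}{K!}\le C_T\delta+C_X\delta'+C_{TX}\ell^{K-1}. \tag{S.2}
$$
To identify $F(1)$, fix $t$ and $j$, let $V_{tj}$ lie in cell $q$, and list the numbers $\phi_{ji}+Z_{tji}$ for $i=1,\dots,m_j$.

(a) With clipped variables the list is $x_{j1},\dots,x_{j,q-1},V_{tj},x_{jq},\dots,x_{j,m_j-1}$. It consists of $V_{tj}$ and all the interior knots. The knots contribute a constant, which $\Delta$ removes, so $F(1)=\sum_j\Delta h_j(V_j)$.

(b) With zeroed variables it is the fixed list of midpoints, with $\Phi_{tj}$ replaced by $V_{tj}$. So $F(1)=\sum_j\Delta h_j(V_j)-M$.

Both claims now follow from (S.1), (S.2) and $|\Delta R|\le\delta'$. ∎

*Proof of Corollary 1.* For each $t$ and $j$, at most one zeroed variable $Z_{tji}$ is nonzero. Summing over $i$ before applying (1) therefore improves the remainder in (S.2) to
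$$
|F^{(K)}(\xi)|/K!\le2c(J+1)(\ell/2)^K/K!=(J+1)\,c\ell\eta_0.
$$
Next,
$$
h_j(\Phi_{tj})=h_j(\phi_{j1})+\sum_{i=1}^{m_j-1}\{h_j(\phi_{j,i+1})-h_j(\phi_{ji})\}\,I(V_{tj}\ge x_{ji}).
$$
Each difference in braces is at most $c\ell$ in absolute value, so $|M|\le c\ell\eta\sum_j(m_j-1)$. Substituting these bounds in $\mathrm{bias}=\beta_2\Delta R+F(1)+M$ proves the first claim. The second follows from $C_{TX}\ell^{K-1}=c\ell\eta_0\sum_jm_j$. ∎

## B Counterexamples

### B.1 Zeroed auxiliary variables

*Proof of Proposition 1.* Take $T=9$ and one covariate $X_t=V_{t1}\in[-3,3]$. Let $Y_t(e,r)=\cos X_t$, so that $\tau^{\rm imm}=0$ and both assumptions hold with $c=1$. As in SP's application, let $R_t$ indicate at least four exposures among the previous seven periods, counting periods before time 1 as unexposed. Consider the configuration
$$
E=(0,1,0,0,0,0,0,1,0),\qquad X=(0,-2,0,0,0,0,0,2,0).
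$$
Draw these 18 entries independently, each taking its listed value with probability $0.995$. Otherwise, flip the entry if it is an exposure, and draw it uniformly from $[-3,3]$ if it is a covariate. The configuration then has probability at least $0.91$. The covariate has full support, and both exposure values are always possible. Unconfoundedness holds because $X_t$ determines the potential outcomes.

With $\ell=2/\nu$, the midpoints are $a_j+(2i-1)/\nu$. Since $a_0=1$, $a_1=-3$ and $\nu$ are all odd, every even integer in either interval is a midpoint. In the configuration above, all zeroed variables therefore vanish at $t=2,4,6,8$, and $R\equiv0$. The matches $(2,4)$ and $(8,6)$ respect the caliper and balance $t$ and $X$ exactly, so they satisfy (2) and (3) with zero tolerance.

The algorithm thus returns at least one match. Every exposed period has outcome $\cos2$ and every unexposed period has outcome $1$, so $\widehat\tau^{\rm imm}=\cos2-1<-1.4$. In any other configuration with a match, $\widehat\tau^{\rm imm}\le2$. Conditioning on the existence of a match can only raise the probability of the listed configuration. Hence
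$$
\mathrm E(\widehat\tau^{\rm imm}-\tau^{\rm imm})\le-1.4(0.91)+2(0.09)<-1.
$$
On the other hand, $B=C_{TX}\ell^{K-1}=14/(K!\,\nu^{K-1})\le7/\nu$. ∎

### B.2 Conditioning on a single period

Take $T=2$, no covariates, $R\equiv0$, and independent fair binary exposures $E_1,E_2$. Set
$$
Y_1(e,r)=\epsilon_1(e,r)=1-2E_2,\qquad Y_2(e,r)=\epsilon_2(e,r)=0,
$$
so that the first outcome determines the second exposure. Then $\mathrm E(\epsilon_t(e,r)\mid E_t)=0$ for both $t$, and $\tau^{\rm imm}=0$.

With $\delta=\ell=1$ and caliper 1, the 1-1 algorithm finds a match exactly when $E_1\ne E_2$, for either choice of auxiliary variables. In both such cases $\widehat\tau^{\rm imm}=1$. Yet all coefficients and $h_0$ are zero, so the linear bound is zero, and $B$ can be made arbitrarily small by the choice of $c$. The one-period condition therefore cannot replace the one in Assumption 1.
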